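# Permutation Invariant Total Loss in On-line Density Estimation with Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-line density estimator predicts each example with a member of an exponential family and pays the negative log-likelihood. We ask when a deterministic algorithm of this kind can learn while its total loss is the same for every ordering of the examples. No form is assumed for the algorithm, and it may know the number of trials. The task is impossible if the examples range over a convex body, so we place them on its boundary.

In dimension two or more the problem is rigid. The family must be Gaussian, the body must be a ball in its Fisher metric, and the update must follow the recursion of the minimax algorithm of Takimoto and Warmuth. In dimension one, for every family, every compact interval of means and every prior, we construct an algorithm with permutation invariant loss. It satisfies Vovk's loss bound for that prior and improves its leading constant when the prior has a density bounded above and below.

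## 1 Introduction

Take a Gaussian of unit variance and examples $x_1,x_2,\ldots$ of length one. The *forward algorithm* of Azoury and Warmuth [AW99] predicts in trial $t$ with the mean $\mu_t=(x_1+\cdots+x_{t-1})/t$ and pays $|\mu_t-x_t|^2/2$. Its predictions ignore the order of the past examples, but its total loss does not. For a unit vector $e$, it pays $145/72$ on $(e,e,-e)$ and $153/72$ on $(e,-e,e)$.

Now replace $1/t$ by any weights satisfying
$$c_{t-1}=c_t+c_t^2. \tag{1.1}$$
A telescoping sum shows that the dependence on the order disappears. This is the recursion that Takimoto and Warmuth [TW00] found by solving a minimax game.

Azoury and Warmuth note that their total loss is permutation invariant for the Bernoulli, whose examples lie on the boundary of an interval, and that this fails for Gaussian examples on a sphere. They end by mentioning a search for ways to restore the invariance. We ask where such a search can succeed: **for which families and which boundaries can any algorithm learn with a permutation invariant total loss?**

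Our main result (Theorem 3.6) is that in dimension $d\ge2$ the example above is the only one, up to affine coordinates and an initial offset. We assume only that the family is regular and that the relative loss is $o(T)$. Thus a symmetry requirement singles out the Gaussian, the ball and the recursion (1.1).

In dimension one the boundary consists of two points, and there are many solutions. Every prior yields an algorithm whose loss is permutation invariant at all times (Theorem 4.3). Its loss never exceeds the bound that Vovk's method gives for the same prior (Theorem 5.1), and the relative loss can be smaller by a constant factor (Theorem 5.2).

### Overview of previous work

The recursion (1.1) and its minimax property are due to Takimoto and Warmuth [TW00]. Koolen, Malek and Bartlett [KMB14] solve further square loss games. The telescoping that gives the easy direction of Theorem 3.6 is implicit in this work. Our contribution is the converse, over all algorithms, regular families and convex bodies.

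Earlier invariance theorems fix the type of algorithm. Hedayati and Bartlett [HB12] show that sequential normalized maximum likelihood is optimal exactly when it is exchangeable. Bartlett et al. [BGH+13] determine the one-dimensional families for which this happens. That strategy may predict outside the family, as Bayes mixtures do, while ours must stay inside it. Lee and Toner [LT26] characterize exponential families through order invariance of the *state* of a natural gradient learner. The forward algorithm has an invariant state, so this is a different requirement from ours.

Vovk's method [Vov90, Fre96] gives permutation invariant upper bounds on the loss, and [AW99] observes that they need not be the best ones. Grünwald and de Rooij [GdR05] and Grünwald and Kotłowski [GK10] show that a ratio of variances governs the loss of plug-in predictors on independent examples. The same ratio appears in Theorem 5.2 for arbitrary sequences.

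We borrow several ideas. The first half of Lemma 3.4 is the classical Maschke–Pick–Berwald characterization of quadrics [NS94], for which we include a short calculation. Inequality (5.2) is the central condition of van Erven et al. [EGM+15]. Section 4 adapts the martingale proof of de Finetti's theorem and the dual method for prescribing a terminal law, familiar from Schrödinger bridges.

### Outline

Section 2 derives the algebraic consequences of permutation invariance. Section 3 proves the rigidity theorem. Section 4 constructs the one-dimensional algorithms, and Section 5 compares them with Vovk's method. Section 6 concludes.

## 2 Exponential Families and Order-free Algorithms

We use the notation of [AW99]. The family has cumulant function $G(\theta)=\ln\int e^{\theta\cdot x}P_0(dx)$, which is finite on $\Theta\subseteq\mathbf R^d$. We assume that $\Theta$ is open (the family is *regular*) and that $P_0$ is not concentrated on a hyperplane.

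Then $\Theta$ is convex and $G$ is real analytic with positive definite Hessian $G''$ [BN78]. The gradient $g$ maps $\Theta$ onto the open expectation space $\mathbf M$, with inverse $f=\nabla F$, where $F$ is the convex conjugate of $G$. By Fatou's lemma,
$$G(\theta)\to\infty\quad\text{as $\theta$ approaches a boundary point of }\Theta. \tag{2.1}$$

We drop the part of the loss that does not depend on the prediction and write $L_t(\theta)=G(\theta)-\theta\cdot x_t$. If $x_t$ is random with mean $g(\theta)$, then
$$E\,[L_t(\tilde\theta)-L_t(\theta)]=\Delta_G(\tilde\theta,\theta):=G(\tilde\theta)-G(\theta)-(\tilde\theta-\theta)\cdot g(\theta)\ \ge 0. \tag{2.2}$$
This divergence equals $\Delta_F(g(\theta),g(\tilde\theta))$. For fixed $\theta$, it tends to zero only if $\tilde\theta\to\theta$.

The examples come from a set $\mathcal X$ that affinely spans $\mathbf R^d$. An algorithm with horizon $T$ consists of arbitrary functions $\theta_t:\mathcal X^{t-1}\to\Theta$ for $t\le T$. Its total loss after $t$ trials is $W_t=\sum_{q\le t}L_q(\theta_q)$. We call it **order-free** if $W_T$ is a symmetric function on $\mathcal X^T$.

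A sequence of algorithms, one for each horizon, **learns** if for every fixed $\theta\in\Theta$,
$$\sup_{x_1,\ldots,x_T\in\mathcal X}\Big(W_T-\sum_{t\le T}L_t(\theta)\Big)\le o(T).$$

A function is *affine on $\mathcal X$* if it agrees there with an affine function. A function on $\mathcal X^t$ with this property in each variable has a unique *multi-affine* extension to $(\mathbf R^d)^t$, obtained by expanding each variable in an affine basis taken from $\mathcal X$. We use these extensions without further comment.

**Lemma 2.1** *For an order-free algorithm, all $W_t$ and $\theta_t$ are symmetric and multi-affine. For $t\ge2$, write*
$$\theta_t=b+Hx_{t-1},$$
*where $b$ and $H=H_t(x_1,\ldots,x_{t-2})$ depend on the earlier examples. Then $H$ is a symmetric matrix and*
$$x\mapsto G(b+Hx)\quad\text{is affine on }\mathcal X. \tag{2.3}$$
*If $H_t\equiv0$, then $\theta_1,\ldots,\theta_t$ all equal the same constant.*

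**Proof:** We have $W_t=W_{t-1}+G(\theta_t)-\theta_t\cdot x_t$. If $W_t$ is symmetric, it is affine in every variable because it is affine in the last. Also
$$\theta_t=-\nabla_{x_t}W_t,\qquad W_{t-1}=W_t(\cdot,0)-G(\theta_t)\quad\text{on }\mathcal X^{t-1}. \tag{2.4}$$
Hence $\theta_t$ and $W_{t-1}$ are symmetric, and the first claim follows by downward induction.

The matrix $H$ is minus the mixed derivative of $W_t$ in its last two variables, so it is symmetric. The second equation of (2.4) gives (2.3).

If $H_t\equiv0$, then $\theta_t$ is constant by symmetry. So $W_t$ has gradient $-\theta_t$ in each variable. By (2.4) the same holds for $W_{t-1}$, and so on down to $W_1$. □

If $\mathcal X$ has an interior point, then (2.3) and strict convexity force $H=0$. Every order-free algorithm is then constant. This is why we turn to boundaries.

## 3 Density Estimation in Two or More Dimensions

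Let $d\ge2$. Let $D$ be a compact convex set whose interior meets $\mathbf M$, and take $\mathcal X=\partial D$. Put $U=f(\mathbf M\cap\operatorname{int}D)$, a nonempty open subset of $\Theta$.

Condition (2.3) says that an affine image of $\partial D$ lies below a hyperplane section of the graph of $G$. We show that a learning algorithm produces arbitrarily small sections of this kind, and that these determine both $D$ and $G$.

**Lemma 3.1** *Let $H\ne0$, and let $\varphi$ be strictly convex on $b+HD$. If $\varphi(b+Hx)$ is affine on $\partial D$, then $H$ is invertible and $\partial D$ contains no segment.*

**Proof:** Subtract the affine function to obtain a function $h$ that vanishes on $\partial D$. Suppose $Hv=0$ with $v\ne0$. On each chord parallel to $v$, the function $h$ is affine and vanishes at both ends. So $h=0$ on $D$. But $h$ is strictly convex in every direction outside the kernel of $H$, a contradiction. Thus $H$ is invertible, and $h$ is strictly convex and cannot vanish on a segment. □

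In the next four lemmas we are given a sequence of order-free algorithms that learns on $\partial D$.

**Lemma 3.2** *For every $\theta\in U$ there is a sequence of pairs $(b,H)$ satisfying (2.3) with $b\to\theta$, $H\to0$ and $H\ne0$.*

**Proof:** Choose a finitely supported distribution $Q$ on $\partial D$ with mean $g(\theta)$ and affinely spanning support. The endpoints of the $d$ coordinate chords through $g(\theta)$ carry such a distribution. Draw the examples independently from $Q$. By (2.2),
$$\sum_{t\le T}E\,\Delta_G(\theta_t,\theta)=o(T). \tag{3.1}$$

We first claim that
$$H_t\not\equiv0\quad\text{for }T/2<t\le T,\text{ once $T$ is large}. \tag{3.2}$$
Otherwise, by Lemma 2.1, infinitely many of the algorithms predict with a constant in the first half of the trials. By (3.1) these constants converge to $\theta$. This cannot hold for every $\theta\in U$.

By (3.1) we can now choose $t=t(T)>T/2$ and examples $x_1,\ldots,x_{t-2}$ such that
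$$\sum_vQ(v)\,\Delta_G(b+Hv,\theta)\to0.$$
So $b+Hv\to\theta$ on the support of $Q$, which gives $b\to\theta$ and $H\to0$.

It remains to make $H$ nonzero. By (3.2) and Lemma 3.1, $\partial D$ contains no segment. Since $d\ge2$, no nonempty relatively open part of $\partial D$ can then lie in a hyperplane. A nonzero multi-affine map therefore cannot vanish on a nonempty open part of $(\partial D)^{t-2}$. An arbitrarily small change of the chosen examples makes $H\neq0$. □

**Lemma 3.3** *$D$ is an ellipsoid. With $u=(\det G'')^{-1/(d+2)}$ and subscripts denoting partial derivatives,*
$$uG_{ijk}+u_iG_{jk}+u_jG_{ik}+u_kG_{ij}=0\quad\text{on }\Theta. \tag{3.3}$$

**Proof:** Fix $\theta\in U$. In Lemma 3.2 pass to a subsequence with $H/\|H\|\to\hat H\ne0$. The functions $\Delta_G(b+Hx,b)/\|H\|^2$ are affine on $\partial D$. Hence so is their limit $\frac12G''(\theta)[\hat Hx,\hat Hx]$. By Lemma 3.1, $\hat H$ is invertible.

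Thus $\partial D$ lies on the surface of an ellipsoid. Each ray from an interior point of $D$ meets both surfaces exactly once, so they coincide. An affine change of the examples preserves all our hypotheses, and **from now on $D$ is the unit ball**.

Repeat the construction in these coordinates. On the unit sphere, the even part of $G(b+Hx)$ is constant and its odd part is linear. These parts are
$$G(b)+\tfrac12G''(b)[Hx,Hx]+O(\|H\|^4)$$
and
$$g(b)\cdot Hx+\tfrac16G'''(b)[Hx,Hx,Hx]+O(\|H\|^5).$$
Remove the first term of each, divide by $\|H\|^2$ and $\|H\|^3$ respectively, and pass to the limit. By homogeneity, $G''(\theta)[\hat Hx,\hat Hx]$ is a positive multiple of $|x|^2$, and $G'''(\theta)[\hat Hx,\hat Hx,\hat Hx]$ is $|x|^2$ times a linear form.

So the quadratic form $G''(\theta)$ divides the cubic form $G'''(\theta)$. That is, for some vector $\alpha$,
$$G_{ijk}=\alpha_iG_{jk}+\alpha_jG_{ik}+\alpha_kG_{ij}.$$
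Contracting $j,k$ with the inverse Hessian gives $\partial_i\ln\det G''=(d+2)\alpha_i$, so $\alpha_i=-u_i/u$. This proves (3.3) on $U$, and by analyticity on $\Theta$. □

**Lemma 3.4** *$G$ is a quadratic polynomial, so the family is Gaussian with a fixed covariance.*

**Proof:** Differentiate (3.3) in the variable $l$ and subtract the same equation with $k$ and $l$ exchanged. This leaves
$$u_{il}G_{jk}+u_{jl}G_{ik}=u_{ik}G_{jl}+u_{jk}G_{il}.$$
Contracting $j,k$ with the inverse Hessian shows that $u_{il}=\rho\,G_{il}$ for a scalar function $\rho$. Symmetry of the third derivatives of $u$ gives $\rho_kG_{il}=\rho_lG_{ik}$. A further contraction gives $(d-1)\rho_k=0$. Hence $\rho$ is constant, and $u=\rho G+a$ with $a$ affine.

The third derivatives of
$$R=\tfrac12\rho\,G^2+aG$$
are exactly the left sides of (3.3). So $R$ is a polynomial of degree at most two. We now use the fact that $e^G$ is a Laplace transform to exclude two cases.

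*Suppose $\rho\ne0$.* Then $u^2=2\rho R+a^2$ is a polynomial. So $G=(u-a)/\rho$ is bounded on bounded sets, and $\Theta=\mathbf R^d$ by (2.1).

Restrict to a coordinate axis. There $p=u^2$ is positive, and it is nonconstant because $u''=\rho G''\neq0$. Thus $p$ is a quadratic with two simple complex roots. Since $e^G$ extends to an entire function, $G'$ and $u'$ extend to meromorphic functions. But $(u')^2=(p')^2/(4p)$ has simple poles, which is impossible for a square.

*Suppose $\rho=0$ and $a$ is not constant.* Change coordinates and tilt $P_0$ so that $a$ is the first coordinate $\xi$ of $\theta=(\xi,\zeta)$. We have $\xi=u>0$ and $G=R/\xi$. By (2.1), $\Theta$ is the whole half-space $\xi>0$. Translating and rescaling $P_0$ removes an affine term from $G$ and leaves
$$\int e^{\xi v+\zeta\cdot w}\,P_0(dv,dw)=e^{R_0(\zeta)/\xi},$$
where $R_0$ is quadratic with positive definite Hessian. So $w$ has a nondegenerate normal law under every member of the family. In particular, $P_0$ has no atoms.

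Now let $\xi\to\infty$. The right side tends to $1$. Therefore $P_0$ gives no mass to $\{v>0\}$, and its restriction to $\{v=0\}$ has Laplace transform identically $1$. That restriction is an atom, a contradiction.

Hence $\rho=0$, $a$ is a positive constant, and $G=R/a$. □

Let $V$ be the covariance. Shifting the natural parameter changes the loss only by a function of the example, so we may take $G(\theta)=\theta'V\theta/2$. We have not yet related $V$ to the shape of $D$.

**Lemma 3.5** *$V$ is a multiple of the identity. For all large $T$, the expectation parameters of the algorithm with horizon $T$ are $\mu_t=c_t(s+\sum_{q<t}x_q)$ for some vector $s$ and numbers $c_t$ satisfying (1.1).*

**Proof:** The even part of (2.3) shows that every value $H$ of $H_t$ satisfies
$$HVH=\kappa I\quad\text{for some }\kappa\ge0,\qquad\text{and hence } V=\kappa H^{-2}\text{ if }H\ne0. \tag{3.4}$$

We first show that $H_T$ is constant. Fix all but two of the past examples and write
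$$\theta_T(x,y)=b+H_0x+H_0y+B(x,y).$$
The bilinear map $B$ is minus a third mixed derivative of $W_T$, so its coefficients $B_{ijk}$ are fully symmetric. It suffices to show that $B=0$ for all values of the fixed examples.

Put $\|v\|_V^2=v'Vv$. By (2.4), $\|\theta_T(x,y)\|_V^2$ is affine in each variable on the sphere. Its part that is even in both variables is therefore constant:
$$\|b\|_V^2+\|H_0x\|_V^2+\|H_0y\|_V^2+\|B(x,y)\|_V^2=\text{const}.$$
So there is a quadratic form $N$ with $\|B(x,y)\|_V^2=N(x)+N(y)$ for all unit vectors $x,y$. Take $x,y$ orthonormal and put $x_\pm=(x\pm y)/\sqrt2$. Then
$$\begin{aligned}\|B(x,x)-B(y,y)\|_V^2&=4\|B(x_+,x_-)\|_V^2=4N(x)+4N(y)\\&=2\|B(x,x)\|_V^2+2\|B(y,y)\|_V^2 .\end{aligned}$$
The parallelogram law gives
$$B(x,x)=-B(y,y). \tag{3.5}$$
There are three cases.

1. *$d\ge3$.* Applying (3.5) to the three pairs in an orthonormal triple gives $B=0$.

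2. *$d=2$ and $V$ is not scalar.* By (3.4), all values of $H_T$ commute with $V$, so they are diagonal in its eigenbasis. Thus $B_{121}=B_{122}=0$, and (3.5) gives $B_{111}=B_{222}=0$.

3. *$d=2$ and $V$ is scalar.* Rescale the predictions and the loss so that $V=I$. By (3.5), the trace of $H_T$ is constant. By (3.4), its two eigenvalues have equal modulus. If the trace is nonzero, $H_T$ is therefore a constant scalar matrix.

   If the trace is zero, then $\phi(x)=W_T(x,\ldots,x)$ is harmonic. The value $\phi(0)$ is the expected loss on independent uniform examples, so $\phi(0)\ge0$. For each unit vector $x$, one of the four signed coordinate vectors has loss at most $\frac12-\frac1{\sqrt2}<0$ on $x$. Since the algorithms learn, $\phi$ is negative on the whole circle for large $T$. This contradicts the mean value property.

So $\theta_T=b_T+H_T\sum_{q<T}x_q$ with constant coefficients. Whenever $\theta_t$ has this form,
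$$W_t=\text{const}-b_t\cdot\sum_{q\le t}x_q-\sum_{q<r\le t}x_q'H_tx_r .$$
Substitute this into (2.4), using $H_tVH_t=\kappa_tI$ and $|x_q|=1$. We find that $\theta_{t-1}$ has the same form, with
$$H_{t-1}=H_t+\kappa_tI,\qquad b_{t-1}=b_t+H_tVb_t . \tag{3.6}$$
For $t=2$ the first equation serves as the definition of $H_1$.

By (3.2) and (3.4), the squares of $H_T,H_{T-1},H_{T-2}$ are all positive multiples of $V^{-1}$. Suppose $H_T$ has two distinct eigenvalues $h,\tilde h$. Then $(h+\tau)/(\tilde h+\tau)$ has the same square at the three distinct points $\tau=0,\ \kappa_T,\ \kappa_T+\kappa_{T-1}$. This is impossible, because that function of $\tau$ is injective.

Hence $H_T$ and $V$ are scalar. Put $VH_t=c_tI$. Then (3.6) reads $c_{t-1}=(1+c_t)c_t$ and $b_{t-1}=(1+c_t)b_t$. Since $\mu_t=V\theta_t$, the lemma follows with $s=Vb_T/c_T$. □

We now return to the original coordinates.

**Theorem 3.6** *Let $d\ge2$. Consider a regular exponential family and a compact convex set $D$ whose interior meets $\mathbf M$. There is a sequence of order-free algorithms that learns on $\partial D$ if and only if the family is Gaussian with a fixed covariance $V$ and*
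$$D=\{x:(x-z)'V^{-1}(x-z)\le X^2\}$$
*for some center $z$ and radius $X$. In any such sequence, every algorithm with a large enough horizon predicts with*
$$\mu_t=z+c_t\Big(s+\sum_{q<t}(x_q-z)\Big),\qquad c_{t-1}=c_t+c_t^2, \tag{3.7}$$
*for some $s\in\mathbf R^d$ and $c_T\in\mathbf R$. Conversely, every update (3.7) is order-free on $\partial D$.*

**Proof:** Lemmas 3.3–3.5 give necessity. For the converse, normalize to the unit sphere and $G(\theta)=|\theta|^2/2$. Put $S_t=s+\sum_{q\le t}x_q$. Since $|S_t|^2=|S_{t-1}|^2+2S_{t-1}\cdot x_t+1$,
$$2L_t(\theta_t)=c_t^2|S_{t-1}|^2-2c_tS_{t-1}\cdot x_t=c_{t-1}|S_{t-1}|^2-c_t|S_t|^2+c_t .$$
The sum over $t$ depends on the examples only through $S_T$.

Let $\bar x$ be the sample mean. For $s=0$, the loss relative to the best off-line parameter is
$$\tfrac12\sum_{t\le T}c_t+\tfrac12\,T(1-Tc_T)\,|\bar x|^2. \tag{3.8}$$
If $c_T=1/T$, then $c_t\le1/t$ by induction, and (3.8) is at most $(1+\ln T)/2$. So these algorithms learn. □

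### 3.1 Density Estimation with a Gaussian on the Sphere

The choice $s=0$, $c_T=1/T$ is the minimax algorithm of [TW00]. The horizon enters only through the choice of a solution of (1.1).

We may instead fix $c_1>0$ and follow the positive solution forever. Then $1/c_t-1/c_{t-1}=1-c_t/(1+c_t)$. This gives in turn $c_t=O(1/t)$, then $1/c_t=t-O(\ln t)$, and finally $1/c_t=t-\ln t+O(1)$. By (3.8), the relative loss on every sequence is
$$\tfrac12\,(1-|\bar x|^2)\ln T+O(1).$$

For comparison, let a fixed positive fraction of the sequence alternate between $e$ and $-e$, and let the rest repeat $e$. By the exact formula (3.11) of [AW99], the forward algorithm then has relative loss $\frac12\ln T+O(1)$. So the order-free algorithm pays less on this sample than the forward algorithm does in a bad order.

The learning hypothesis cannot be dropped from Theorem 3.6. On the unit circle in $\mathbf C$, let $\theta_t=1+\overline{x_1\cdots x_{t-1}}$. This is not of the form (3.7), but its total loss $T+1-\operatorname{Re}\sum_tx_t-\operatorname{Re}\prod_tx_t$ is symmetric.

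## 4 Density Estimation in One Dimension

Now let $D$ be a compact interval inside $\mathbf M$, normalized to $[0,1]$. The examples are $0$ and $1$, and our algorithms predict in $K=f([0,1])$.

For a known horizon, an order-free algorithm can be obtained by the classical backward induction for minimax prediction [CBL06]. We want one algorithm for all horizons, tied to a given prior.

Put $\ell_x(\theta)=G(\theta)-\theta x$ and $\ell=(\ell_0,\ell_1)$. For a pair of counts $n=(n_0,n_1)$ with total $|n|$ and mean $\bar x$, the loss of a fixed parameter is
$$n\cdot\ell(\theta)=-|n|F(\bar x)+|n|\,\Delta_F(\bar x,g(\theta)). \tag{4.1}$$
Let $e_0,e_1$ be the unit count vectors. An order-free algorithm is given by predictions $\theta(n)$ and total losses $W(n)$ with $W(0)=0$ and $W(n+e_x)-W(n)=\ell_x(\theta(n))$.

The letter $C$ denotes constants that depend only on the family and the interval. On $[0,1]$, the map $\ell\circ f$ is Lipschitz, and $\Delta_F(p,q)$ is within a constant factor of $(p-q)^2$.

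We compare with the forward algorithm started at mean $0$. After $t$ examples it predicts with $m_t=(x_1+\cdots+x_t)/(t+1)$. By Lemma 3.1 of [AW99], its total loss is
$$W^{\rm fw}_T=\sum_{t\le T}(t+1)\Delta_F(m_t,m_{t-1})+F(0)-(T+1)F(m_T).$$
Since $m_t-m_{t-1}=(x_t-m_{t-1})/(t+1)$, it follows that
$$W^{\rm fw}_T+TF(\bar x)=\sum_{t\le T}(t+1)\Delta_F(m_t,m_{t-1})+O(1)\le C\ln(T+1). \tag{4.2}$$

Our main device is to let an order-free algorithm generate its own examples. Let $N_t$ be the counts of the first $t$ generated examples. Under the law $\mathbf P_n$, the next example is $1$ with probability $p_t=g(\theta(n+N_t))$. We write $E_n$ for the expectation and $E=E_0$.

**Lemma 4.1** *Consider an order-free algorithm with predictions in $K$ and horizon $T\le\infty$. There are numbers $\varepsilon_t$ such that, for all finite $1\le t\le r\le T$,*
$$E(m_r-m_t)^2\le\varepsilon_t\le\frac{C\ln(t+1)}t,\qquad\sum_{q\le t}\varepsilon_q\le C\ln(t+1).$$

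**Proof:** Present a sample with counts $n$ in uniformly random order. When $k$ examples remain, the conditional mean of the next one is their average. This average has mean $\bar x$ and variance at most $1/k$. The expected loss in that trial is therefore at least $-F(\bar x)-C/k$. Since the algorithm is order-free,
$$W(n)\ge-|n|F(\bar x)-C\ln(|n|+1).$$

Let $\beta_q^2=E(p_q-m_q)^2$ for $q<T$, and put $\beta_q=0$ otherwise. The last bound, (2.2) and (4.2) give
$$\sum_{q<t}\beta_q^2\le C\,E[W_t^{\rm fw}-W(N_t)]\le C\ln(t+1).$$
Summing over dyadic blocks, we obtain
$$\Gamma_t:=\sum_{q\ge t}\beta_q^2\,q^{-1/2}\le C\,t^{-1/2}\ln(t+1).$$

Now write
$$m_r-m_t=\sum_{q=t}^{r-1}\frac{x_{q+1}-p_q}{q+2}+\sum_{q=t}^{r-1}\frac{p_q-m_q}{q+2}.$$
The first sum is a martingale with second moment at most $1/t$. The second has second moment at most $(\sum_{q\ge t}\beta_q/q)^2\le3t^{-1/2}\Gamma_t$, by Cauchy–Schwarz. So we take $\varepsilon_t=2/t+6t^{-1/2}\Gamma_t$. The last claim follows by exchanging the order of summation:
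$$\sum_{q\le t}q^{-1/2}\Gamma_q\le2\sum_{q<t}\beta_q^2+2\sqrt t\,\Gamma_t\le C\ln(t+1).\qquad\square$$

**Lemma 4.2** *Consider an algorithm with predictions in $K$ that is order-free at every horizon. Under $\mathbf P_n$ there is a random $\theta_\infty\in K$ such that, almost surely, $m_t\to g(\theta_\infty)$ and*
$$Z_t:=W(\tilde n+N_t)-W(n+N_t)\to(\tilde n-n)\cdot\ell(\theta_\infty)$$
*for every $\tilde n$. With $\gamma(n)=E_n\,\ell(\theta_\infty)$,*
$$W(\tilde n)-W(n)\le(\tilde n-n)\cdot\gamma(n). \tag{4.3}$$

**Proof:** The process $Z_t$ is bounded because $W$ has bounded increments. By (2.2), its conditional expected increment is $\Delta_G(\theta(\tilde n+N_t),\theta(n+N_t))\ge0$. So $Z_t$ is a convergent submartingale, and these divergences have a finite sum almost surely.

The processes for $\tilde n=n+e_0$ and $\tilde n=n+e_1$ differ by $\theta(n+N_t)$, which therefore has a limit $\theta_\infty$. Since the divergences tend to zero, $\theta(\tilde n+N_t)\to\theta_\infty$ for every $\tilde n$.

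Summing the increments of $W$ along a lattice path from $n+N_t$ to $\tilde n+N_t$ identifies the limit of $Z_t$. Then (4.3) is the inequality $Z_0\le E_n\lim Z_t$. The strong law for bounded martingale differences gives $m_t\to g(\theta_\infty)$. □

We call the law of $\theta_\infty$ under $\mathbf P_0$ the **prior** of the algorithm.

**Theorem 4.3** *Every probability measure $\nu$ on $K$ is the prior of an algorithm that predicts in $K$ and is order-free at every horizon.*

**Proof:** Choose measures $\nu_T\to\nu$ on $K$ with at most $T$ atoms. Fix $T$, and let $\nu_T$ have atoms $\vartheta_j$ with weights $w_j>0$. For a real vector $\lambda$, define
$$\Phi(n)=-\ln\sum_je^{-n\cdot\ell(\vartheta_j)-\lambda_j}\qquad(|n|=T).$$
For $|n|<T$, continue backwards by
$$\theta(n)=\Phi(n+e_0)-\Phi(n+e_1),\qquad\Phi(n)=\Phi(n+e_0)-G(\theta(n)).$$

These predictions lie in $K$. For $|n|=T-1$, the number $e^{\theta(n)}$ is an average of the $e^{\vartheta_j}$. For smaller $|n|$,
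$$\theta(n)=\theta(n+e_0)+G(\theta(n+e_1))-G(\theta(n+e_0)),$$
which lies between $\theta(n+e_0)$ and $\theta(n+e_1)$ because $0\le g\le1$ on $K$. So we have an order-free algorithm with horizon $T$ and $W=\Phi-\Phi(0)$.

We next choose $\lambda$. On independent examples with mean $g(\vartheta_j)$, the expected loss of the algorithm is at least that of $\vartheta_j$. Also $\Phi(n)\le n\cdot\ell(\vartheta_j)+\lambda_j$ for $|n|=T$. Hence
$$\Phi(0)\le\min_j\lambda_j. \tag{4.4}$$
The smooth function $\lambda\mapsto\Phi(0)-w\cdot\lambda$ is unchanged when a constant is added to all $\lambda_j$. By (4.4), it tends to $-\infty$ as their spread grows. We take $\lambda$ to be a maximizer.

Differentiating $\Phi(n+e_x)-\Phi(n)=\ell_x(\theta(n))$ in $\lambda_j$ gives $(g(\theta(n))-x)\,\partial_j\theta(n)$. Thus $\partial_j\Phi(N_t)$ is a martingale under $\mathbf P_0$. Its final value is
$$\pi_j=\exp\big(\Phi(N_T)-N_T\cdot\ell(\vartheta_j)-\lambda_j\big).$$
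At the maximizer we therefore have $E\pi_j=w_j$.

Given the examples, draw an index $J$ with probabilities $\pi_j$. Then $\vartheta_J$ has law $\nu_T$. By (4.4) and the entropy bound $E\ln\pi_J\ge-\ln T$,
$$E\,W(N_T)=E[N_T\cdot\ell(\vartheta_J)]+w\cdot\lambda-\Phi(0)+E\ln\pi_J\ \ge\ E[N_T\cdot\ell(\vartheta_J)]-\ln T.$$
On the other hand, $E\,W(N_T)\le E\,W_T^{\rm fw}$ by (2.2). With (4.1) and (4.2) this yields
$$E(\bar x-g(\vartheta_J))^2\le C\ln(T+1)/T.$$
By Lemma 4.1, for each fixed $t$,
$$E(m_t-g(\vartheta_J))^2\le C\ln(t+1)/t+o(1)\qquad(T\to\infty).$$

Pass to a subsequence of horizons along which every $\theta(n)$ converges. The limit algorithm is order-free at all horizons, and the law of each $m_t$ converges. In the limit, the law of $m_t$ is within quadratic Wasserstein distance $\sqrt{C\ln(t+1)/t}$ of the image of $\nu$ under $g$. Letting $t\to\infty$ and using Lemma 4.2 shows that the prior is $\nu$. □

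## 5 Relationship to Vovk's Method

Vovk's method uses a learning rate $\eta>0$ with the following property. For every distribution $Q$ on $K$, some prediction has loss at most $-\frac1\eta\ln\int e^{-\eta\ell_x}dQ$ for both values of $x$. With a prior $\nu$, the method bounds the total loss by
$$-\frac1\eta\ln\int e^{-\eta\,n\cdot\ell(\theta)}\,\nu(d\theta). \tag{5.1}$$

Any such rate satisfies
$$E\,e^{-\eta(\ell_x(\tilde\theta)-\ell_x(\theta))}\le1\qquad\text{for }\theta,\tilde\theta\in K\text{ and $x$ with mean }g(\theta). \tag{5.2}$$
To see this, let $Q$ put mass $\delta$ on $\tilde\theta$ and the rest on $\theta$. No prediction has smaller expected loss than $\theta$, so
$$E\ln\big(1-\delta+\delta e^{-\eta(\ell_x(\tilde\theta)-\ell_x(\theta))}\big)\le0.$$
Now divide by $\delta$ and let $\delta\to0$.

Inequality (5.2) also holds for all small $\eta$. Indeed, the loss difference is at most $C|\tilde\theta-\theta|$ in absolute value, and its mean is at least $(\tilde\theta-\theta)^2/C$.

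**Theorem 5.1** *For an order-free algorithm with prior $\nu$, the total loss $W(n)$ is at most (5.1) for every $n$ and every $\eta$ satisfying (5.2).*

**Proof:** By (5.2), $\exp(-\eta[W(n+N_t)-W(N_t)])$ is a bounded supermartingale under $\mathbf P_0$. It starts at $e^{-\eta W(n)}$. By Lemma 4.2 it converges to $e^{-\eta\,n\cdot\ell(\theta_\infty)}$, and $\theta_\infty$ has law $\nu$. □

The algorithm itself involves no learning rate, and it can do better than (5.1). With $\mu=g(\theta)$, put
$$\sigma(\theta)=\frac{\mu(1-\mu)}{G''(\theta)}.$$
Expanding (5.2) to second order shows that $1/\eta\ge\max_K\sigma$. Suppose the density of the prior is bounded above and below, and the sample mean is within $1/T$ of $\mu$. By (4.1), the bound (5.1) then exceeds the loss of $\theta$ by $\frac1{2\eta}\ln T+O(1)$. The next theorem replaces $1/\eta$ by the local value $\sigma(\theta)$.

**Theorem 5.2** *Let the prior of an order-free algorithm have a density bounded away from zero on $K$. For almost every $\theta\in K$,*
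$$\max_{|n|=T}\big(W(n)-n\cdot\ell(\theta)\big)\le\big(\tfrac12\sigma(\theta)+o(1)\big)\ln T .$$

**Proof:** Under $\mathbf P_0$, put
$$a_t=(m_t-g(\theta_\infty))^2+|\gamma(N_t)-\ell(\theta_\infty)|^2.$$
Since $\gamma(N_t)$ is the conditional expectation of $\ell(\theta_\infty)$, it is at least as close to it in mean square as $\ell(f(m_t))$ is. So $Ea_t\le C\varepsilon_t$. Lemma 4.1 and summation by parts give
$$\sum_{t\ge2}a_t/(\ln t)^{3/2}<\infty\quad\text{almost surely}. \tag{5.3}$$
Also, $e^{\eta(W(N_t)-W_t^{\rm fw})}$ is a nonnegative supermartingale by (5.2). Hence $W(N_t)-W_t^{\rm fw}$ is almost surely bounded above.

Fix a path with these two properties and with $m_t\to\mu=g(\theta)$, where $\theta=\theta_\infty$. It suffices to prove the bound for this $\theta$, because $\theta_\infty$ has a positive density.

Along the path, the $t$-th summand of (4.2) is $(F''(\mu)(x_t-\mu)^2+o(1))/(2t)$. The averages of $(x_t-\mu)^2$ tend to $\mu(1-\mu)$, and $F''(\mu)=1/G''(\theta)$. Writing $R(n)=W(n)-n\cdot\ell(\theta)$ and using (4.1), we obtain
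$$R(N_t)\le\big(\tfrac12\sigma(\theta)+o(1)\big)\ln t. \tag{5.4}$$

We transfer this to arbitrary counts $n$ with $|n|=T$. Restricting the integral in (5.1) to parameters within $1/T$ of $f(\bar x)$ gives $W(n)\le-TF(\bar x)+O(\ln T)$. Put $v=(1-\mu,\mu)$. By (4.1), we have $R(n)\le0$ unless $|n-Tv|=O(\sqrt{T\ln T})$, so we assume this.

Fix $\delta>0$. For all large $T$ there is a $t\in[T,T^{1+\delta}]$ with $ta_t\le(\ln t)^{3/4}$. Otherwise these blocks would make unbounded contributions to (5.3).

Extend $n$ by $t-T$ independent examples with mean $\mu$. By (2.2), this does not decrease the expectation of $R$. Applying (4.3) at the fixed point $N_t$ and averaging over the extension gives
$$R(n)\le R(N_t)+\big(n+(t-T)v-N_t\big)\cdot\big(\gamma(N_t)-\ell(\theta)\big).$$
The first factor has length $O(\sqrt{T\ln T}+t\sqrt{a_t})$, and the second has length at most $\sqrt{a_t}$. Their product is $O((\ln t)^{7/8})$, uniformly in $n$. Now use (5.4) and let $\delta\to0$. □

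### 5.1 Examples Inside the Body

Randomization extends the algorithms of Sections 3 and 4 to all of $D$. Replace each example, independently, by a random boundary point whose mean is that example, and feed these points to the algorithm.

The loss is affine in the example, so the expected total loss is the multi-affine extension of $W_T$. This is symmetric. Every worst-case bound relative to a fixed $\theta$ carries over by taking expectations. So does (5.1), which is concave in $n$. By Section 2, no deterministic algorithm can both learn and be order-free on $D$.

## 6 Conclusion

For examples on the boundary of a convex body in dimension two or more, permutation invariance of the total loss is compatible with learning only for a Gaussian on its own Fisher sphere. It then forces the minimax recursion. For every other regular family, no deterministic algorithm that predicts within the family has both properties. In dimension one, both properties can be had on any compact interval of means, with a loss no larger than Vovk's bound.

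We have not classified the finite example sets in higher dimensions that admit order-free learning. The corresponding question for linear regression, where instances and labels are permuted together, also remains open.
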